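# The price of smoothing in center-based $l_1$-clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sabo, Scitovski and Vazler cluster $m$ real numbers around $k$ centers by replacing the $l_1$ objective function $\Phi$ with a log-sum-exp approximation $\Phi_\epsilon$. Their error estimate implies that a global minimizer of $\Phi_\epsilon$ misses the minimum of $\Phi$ by at most $\epsilon m\ln k$. We determine how far this guarantee can be improved. On the line the loss of a global minimizer is always less than $2\epsilon m$, and no smaller constant is valid for all $k$. For the Least Squares functional of Kogan and Teboulle on the line, the best constant is $3/2$. For $l_1$-clustering in $\mathbb R^n$ the worst-case loss is of order $\epsilon m\min\{n,\ln k\}$. The upper bounds hold for arbitrary data, and the matching examples use data with repeated points.

**Key words:** clustering, $k$-median problem, smoothing, global minimizer, worst-case bound

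**MSC2010:** 62H30, 90C26, 90C27, 90B80

## 1 Introduction

Center-based clustering of data $a_1,\dots,a_m\in\mathbb R^n$, which need not be distinct, asks for $k$ centers $\theta=(c_1,\dots,c_k)$, $2\le k\le m$, that minimize

$$\Phi(\theta)=\sum_{i=1}^m\min_{j=1,\dots,k}d(c_j,a_i).\tag{1}$$

We consider the Least Absolute Deviations (LAD) case $d(x,y)=\|x-y\|_1$ and, for $n=1$, the Least Squares (LS) case $d(x,y)=(x-y)^2$.

Kogan [6] and Teboulle [14] treat the LS problem by minimizing instead

$$\Phi_\epsilon(\theta)=-\epsilon\sum_{i=1}^m\ln\sum_{j=1}^k\exp\Big(-\frac{d(c_j,a_i)}{\epsilon}\Big),\qquad \epsilon>0.\tag{2}$$

Sabo, Scitovski and Vazler [13] developed this approach for the LAD problem on the line, and Sabo [12] extended it to $\mathbb R^n$. The replacement is justified by the estimate (see [13, Theorem 1] and [14])

$$0\le\Phi(\theta)-\Phi_\epsilon(\theta)\le\epsilon m\ln k.\tag{3}$$

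The upper estimate is an equality when all centers coincide. For clustering, however, what matters is the quality of the centers that $\Phi_\epsilon$ selects. We therefore define the *price of smoothing* in the LAD case by

$$\kappa_n(k)=\sup\frac{\Phi(\hat\theta)-\min\Phi}{\epsilon m},\tag{4}$$

where the supremum is over all data in $\mathbb R^n$, all $\epsilon>0$ and all global minimizers $\hat\theta$ of $\Phi_\epsilon$. The same quantity in the LS case on the line is denoted by $\kappa^{LS}(k)$. By (3), both are at most $\ln k$, and we know of no better published bound valid for arbitrary data. We prove that

$$2-O\Big(\frac{\ln k}{\sqrt k}\Big)\le\kappa_1(k)\le2,\qquad \kappa^{LS}(k)=\frac32-\Theta\Big(\frac1k\Big),\qquad \kappa_n(k)=\Theta\big(\min\{n,\ln k\}\big).$$

The closest analogue known to us is in entropic optimal transport. Under regularity assumptions, Malamut and Sylvestre [10] show that the regularized plan is suboptimal by order $\epsilon$, although the optimal value changes by order $\epsilon\ln(1/\epsilon)$. That problem is convex, and both marginals are fixed. In clustering, the merging of centers for large $\epsilon$ is known from deterministic annealing [11] and soft quantization [7]. Margin-dependent comparisons of soft and hard $k$-means updates are given in [4].

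Our proofs use several ideas from earlier work. Adding up exchange inequalities is standard in the analysis of local search [3]. The splitting of two point sets on a line into alternating chains comes from matching problems [1]. The test function of Section 4 is the gradient function of mixture likelihood theory [9].

Section 2 derives an inequality satisfied by every global minimizer of $\Phi_\epsilon$. Section 3 contains the upper bounds, first on the line and then in $\mathbb R^n$. The matching examples are constructed in Section 4.

## 2 Minimizers of the smoothed functional

Projecting a center onto the bounding box of the data decreases all its distances to the data. Hence $\Phi$ and $\Phi_\epsilon$ attain their minima, and restricting the centers to an interval containing the data, as in [13], does not change (4). After dividing data and centers by $\epsilon$ (LAD) or by $\sqrt\epsilon$ (LS), we may assume in all proofs and examples that $\epsilon=1$.

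Let $X$ be a uniformly chosen data point, and write $\mathsf E$ and $\mathsf P$ for expectation and probability. The norm is always the $l_1$-norm, and $t_+=\max\{t,0\}$. Put

$$d_\theta(x)=\min_jd(c_j,x),\qquad S_\theta(x)=\sum_je^{-d(c_j,x)}.$$

Then $\Phi(\theta)=m\,\mathsf E\,d_\theta(X)$, and $\theta$ is a global minimizer of $\Phi_1$ if and only if

$$\mathsf E\ln\frac{S_{\theta'}(X)}{S_\theta(X)}\le0\qquad\text{for every $k$-tuple }\theta'.\tag{5}$$

For a fixed $\theta$ we write $S=S_\theta$ and

$$w_j(x)=\frac{e^{-d(c_j,x)}}{S(x)},\qquad w_*(x)=\max_jw_j(x).$$

The weights $w_j$ lie in $(0,1)$ and add up to $1$. The argument $x$ or $X$ is often omitted.

### 2.1 Properties of the weights

For $0<w<1$ and $t\ge0$ define

$$L(w,t)=-\ln\big(w+(1-w)e^{-t}\big),$$

$$\alpha(w)=-\int_0^1\ln(1-wz)\,dz=1+\frac{(1-w)\ln(1-w)}{w}=\sum_{r\ge1}\frac{w^r}{r(r+1)},$$

and let

$$\Lambda(x)=\sum_{j=1}^kw_j(x)\,L\big(w_j(x),d(c_j,x)\big).$$

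**Lemma 1.**

*(i) The function $L(w,\cdot)$ is nonnegative and subadditive, and $L(w,t)\le(1-w)t$.*

*(ii) The function $\alpha(w)/w$ is increasing, and $\frac w2\le\alpha(w)<\frac{w}{2-w}$.*

*(iii) $L(w_*(x),d_\theta(x))\le\Lambda(x)$ for every $x$.*

*Proof.* (i) We have $L(w,0)=0$, and

$$\partial_tL(w,t)=\frac{1-w}{1-w+we^t}\tag{6}$$

is positive, decreasing and equal to $1-w$ at $t=0$.

(ii) Monotonicity and the lower bound follow from the series. The upper bound is equivalent to $-\ln(1-w)>\frac{2w}{2-w}$, which holds because $-\ln(1-w)=2\operatorname{artanh}\frac w{2-w}$.

(iii) We have $\exp(-L(w_j,d(c_j,x)))=w_j+w_j(1-w_j)S$. If $w_j\neq w_*$, then $w_j<w_*$ and $w_j+w_*\le1$, so $w_j(1-w_j)\le w_*(1-w_*)$. Thus a nearest center has the smallest of the values of $L$ that are averaged in $\Lambda$. □

**Proposition 1.** *Let $\theta$ be a global minimizer of $\Phi_1$. In the LAD case*

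$$\mathsf E\,\Lambda\le2n\,\mathsf E\,\frac{\alpha(w_*)}{w_*}\le2n,$$

*and in the LS case on the line $\mathsf E\,\Lambda\le\frac12$.*

*Proof.* Consider the LAD case. Fix $j$ and a coordinate, and let $u$ be that coordinate of $x-c_j$. Shifting this coordinate of $c_j$ by $y$ changes $\ln S(x)$ by

$$f(y)=\ln\big(1-w+we^{|u|-|u-y|}\big),\qquad w=w_j(x).$$

Note that $|f(y)|\le|y|$. We claim that

$$\int_{\mathbb R}f(y)e^{-|y|}\,dy\ge wL(w,|u|)-2\alpha(w).\tag{7}$$

By symmetry let $u\ge0$. The substitution $z=1-e^{y}$ shows that the integral over $y<0$ equals $-\alpha(w)$. For $y>0$, integration by parts gives

$$\int_0^\infty f(y)e^{-y}dy=\int_0^u\frac{w\,dy}{1-w+we^y}-\int_0^\infty\frac{we^{-2s}\,ds}{1-w+we^{u-s}}.$$

By (6), the first integral on the right equals $\frac w{1-w}L(w,u)\ge wL(w,u)$. The second decreases in $u$. At $u=0$ it equals $\alpha(w)$, because $f$ is then even. This proves (7).

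By (5), the average of $f(y)$ over the data is nonpositive for every $y$. Hence (7) gives $\mathsf E\,[w_jL(w_j,|u|)]\le2\,\mathsf E\,\alpha(w_j)$. We sum over the coordinates using subadditivity, and then over $j$ using $\sum_j\alpha(w_j)\le\alpha(w_*)/w_*\le1$. This proves the first assertion.

In the LS case the same shift gives $f(y)=\ln(1-w+we^{2uy-y^2})$, with $f''(0)=4w(1-w)u^2-2w$. The average of $f$ has a maximum at $y=0$, so

$$\mathsf E\big[w_j(1-w_j)d(c_j,X)\big]\le\tfrac12\,\mathsf E\,w_j.$$

Summing over $j$ and using Lemma 1(i) completes the proof. □

## 3 Upper bounds for the price of smoothing

### 3.1 One-dimensional clustering

Let $n=1$, and let $\theta$ and $\theta^\star$ be arbitrary $k$-tuples. Call the centers of $\theta$ *red* and those of $\theta^\star$ *blue*. Write all $2k$ centers in one nondecreasing list, ordering ties arbitrarily.

Consider the walk that starts at $0$, goes up by $1$ at each red entry, and goes down by $1$ at each blue entry. A *block* is a nonempty set consisting of all entries whose steps cross one given half-integer level. The blocks partition the list. Since the walk ends at $0$, they have the following properties:

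- in each block the colors alternate and occur equally often;
- two consecutive entries of the list with different colors lie in the same block.

For a block $B$, let $\theta_B$ be the $k$-tuple obtained from $\theta$ by replacing the red entries of $B$ with its blue entries.

**Lemma 2.** *In both the LAD and the LS case, for every $x\in\mathbb R$,*

$$\sum_B\ln\frac{S_{\theta_B}(x)}{S(x)}\ge d_\theta(x)-d_{\theta^\star}(x)-\Lambda(x)-1+\alpha(w_*(x)).\tag{8}$$

*Proof.* Fix $x$, and give every entry $c$ of the list the weight $e^{-d(c,x)}/S(x)$. Number the red entries so that $w_1=w_*$, and let $v$ be the largest blue weight. The ratio $\rho_B=S_{\theta_B}(x)/S(x)$ equals $1$ plus the blue weights of $B$ minus its red weights. We first prove

$$\prod_B\rho_B\ge\min\Big\{\frac v{w_1},\,1+v-w_1\Big\}\prod_{j\ne1}(1-w_j).\tag{9}$$

For a fixed order of the list, both sides are continuous in the positions of the entries. We may therefore assume that all $2k$ weights are distinct. They increase along the list up to a peak and then decrease, and the same holds within each block.

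Call the heaviest entry of a block its *top*. Pair each red entry other than the top with its neighbor in the block on the side of the top. This neighbor is blue and heavier. A blue entry other than the top is used at most once. Giving weight $0$ to a missing neighbor, we obtain the following bounds.

(a) If the top is red, of weight $w_a$, then $\rho_B\ge1-w_a$. If, in addition, a neighbor of the top has weight $v'$, and the other neighbor of that blue entry has weight $w_b$, then $\rho_B\ge1-w_a+v'-w_b$.

(b) If the top is blue, of weight $v'$, and its neighbors have weights $w_a>w_b$, then $\rho_B\ge1+v'-w_a-w_b\ge1-w_b$. Here $b\neq1$.

Let $Q_B$ be the product of $1-w_j$ over the red entries $j\ne1$ of $B$. By (a) and (b),

$$\rho_B\ge Q_B\quad\text{unless the top of $B$ is the red entry }1.\tag{10}$$

Let $B^\star$ be the block of the heaviest blue entry.

*Case $v>w_1$.* The neighbor of the red entry $1$ in the list, on the side of the peak, is heavier than $w_1$. So it is blue and lies in the same block. Hence (10) applies to every block. For $B^\star$, bound (b) gives the stronger estimate

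$$\rho_{B^\star}\ge1+v-w_1-w_b\ge(1+v-w_1)(1-w_b)\ge(1+v-w_1)Q_{B^\star},$$

and (9) follows.

*Case $v<w_1$.* The neighbor of the heaviest blue entry in the list, on the side of the peak, is a red entry $a\in B^\star$ with $w_a>v$. It is heavier than its neighbors in $B^\star$, which are blue, so it is the top of $B^\star$. By (a), with $w_b<v$,

$$\rho_{B^\star}\ge1-w_a+v-w_b=\frac v{w_a}(1-w_b)+(1-w_a-w_b)\Big(1-\frac v{w_a}\Big)\ge\frac v{w_a}(1-w_b).$$

If $a=1$, this and (10) give (9). Otherwise the entry $1$ is the top of another block $B_1$, and $\rho_{B_1}\ge1-w_1$. Since $w_1(1-w_1)\ge w_a(1-w_a)$,

$$\rho_{B_1}\rho_{B^\star}\ge\frac v{w_1}(1-w_a)(1-w_b)\ge\frac v{w_1}Q_{B_1}Q_{B^\star}.$$

Applying (10) to the remaining blocks proves (9).

Now put $\Delta=d_\theta(x)-d_{\theta^\star}(x)$, so that $v=w_1e^\Delta$ and $\Delta\le d_\theta(x)$. By Lemma 1(i) and (iii), the minimum in (9) is

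$$e^\Delta\min\{1,\,w_1+(1-w_1)e^{-\Delta}\}\ge e^{\Delta-L(w_1,d_\theta(x))}\ge e^{\Delta-\Lambda(x)}.$$

Finally, $-\ln(1-w)/w$ is increasing and $\sum_{j\ne1}w_j=1-w_1$. Therefore

$$-\sum_{j\ne1}\ln(1-w_j)\le-\frac{(1-w_1)\ln(1-w_1)}{w_1}=1-\alpha(w_1).$$

Taking logarithms in (9) gives (8). □

**Theorem 1.** *Let $a_1,\dots,a_m\in\mathbb R$ and $\epsilon>0$, and let $\hat\theta$ be a global minimizer of $\Phi_\epsilon$. Then*

$$\Phi(\hat\theta)-\min\Phi<2\epsilon m\quad\text{(LAD)},\qquad\Phi(\hat\theta)-\min\Phi\le\Big(\frac32-\frac1{2k}\Big)\epsilon m\quad\text{(LS)}.$$

*Proof.* Apply Lemma 2 with $\theta=\hat\theta$ and a minimizer $\theta^\star$ of $\Phi$. The blocks do not depend on $x$, so by (5) the left-hand side of (8) has a nonpositive average over the data. Thus

$$\frac{\Phi(\hat\theta)-\min\Phi}m\le\mathsf E\,\Lambda+1-\mathsf E\,\alpha(w_*).$$

In the LAD case, Proposition 1 and Lemma 1(ii) bound the right-hand side by

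$$1+\mathsf E\Big[\alpha(w_*)\frac{2-w_*}{w_*}\Big]<2.$$

In the LS case we use $\mathsf E\,\Lambda\le\frac12$ and $\alpha(w_*)\ge\frac{w_*}2\ge\frac1{2k}$. □

**Corollary 1.** *In the LAD case, let the data be integers and let $\epsilon\le\frac1{2m}$. Assigning each data point to a nearest center of a global minimizer $\hat\theta$ of $\Phi_\epsilon$ gives an optimal partition into at most $k$ clusters.*

*Proof.* Each cluster has an integer median. Hence the cost of every partition, measured from the medians of its clusters, is an integer, and $\min\Phi$ is the least such cost. The partition in question has cost at most $\Phi(\hat\theta)<\min\Phi+1$. □

### 3.2 $l_1$-clustering in $\mathbb R^n$

Let $g(t)$ be the least mean distance from the data to a set of at most $t$ centers. On the line $g$ is convex (see [2, 5]). In general metric spaces a single extra center can reduce the cost significantly (see [8]). The following lemma serves as a substitute for convexity.

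**Lemma 3.** *Let $N\subset\mathbb R^n$ be finite and nonempty, and let $\delta(x)=\operatorname{dist}(x,N)$. Suppose that*

$$\delta(y)\,\mathsf P\{\|X-y\|\le4\delta(X)\}\le\beta\qquad\text{for all }y\in\mathbb R^n.\tag{11}$$

*Then $g(t-1)-g(t)\le24\beta$ for every $t>|N|$.*

*Proof.* Let $O$ be an optimal set of $t$ distinct centers, and assign each data point to a nearest one. For $o\in O$ put $r_o=\operatorname{dist}(o,O\setminus\{o\})$. Call $o$ *tight* if $\delta(o)<r_o/4$, and in that case choose a nearest point of $N$ as its *partner*.

Two tight centers $o\ne o'$ cannot share a partner, since this would give $\|o-o'\|<(r_o+r_{o'})/4\le\|o-o'\|/2$. Hence the set $Z$ of centers that are not tight is nonempty. Let $O'$ be obtained from $N$ by replacing each partner with its tight center. Since $|O'|<t$, the cost of $O'$ is at least that of $O$.

If a point $x\in\mathbb R^n$ has a nearest center $o\in Z$, then

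$$\operatorname{dist}(x,O')\le2\delta(x).\tag{12}$$

Indeed, a point of $N$ nearest to $x$ either belongs to $O'$ or is the partner of a tight center $o'\neq o$. In the latter case $r_{o'}\le\|o'-o\|\le2\|x-o'\|$, so

$$\|x-o'\|\le\delta(x)+\tfrac14r_{o'}\le\delta(x)+\tfrac12\|x-o'\|.$$

For $o\in Z$, let $p_o$ be the fraction of the data that is assigned to $o$ and satisfies $\|x-o\|\le4\delta(x)$. Let $p'_o$ be the remaining fraction assigned to $o$. Passing from $O$ to $O'$ has the following effects.

- The distance of a point assigned to a tight center does not increase.
- The distance of a point counted in $p_o$ increases by at most $2\delta(o)$, by (12) applied to $o$.
- For a point counted in $p'_o$ we have $\delta(o)\le\frac54\|x-o\|$. By (12), its distance decreases by at least $\frac12\|x-o\|\ge\frac25\delta(o)$.

Consequently $\sum_{o\in Z}\delta(o)(2p_o-\frac25p'_o)\ge0$. Since $\delta>0$ on $Z$, some $o\in Z$ has $p'_o\le5p_o$. Deleting this center from $O$ costs at most

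$$r_o(p_o+p'_o)\le24\,\delta(o)p_o\le24\beta.\qquad\square$$

**Theorem 2.** *In the LAD case, for all data in $\mathbb R^n$ and all $\epsilon>0$, every global minimizer $\hat\theta$ of $\Phi_\epsilon$ satisfies*

$$\Phi(\hat\theta)-\min\Phi\le32\,n\,\epsilon m.$$

*Proof.* Put $\theta=\hat\theta$ and $D(x)=(-\ln S(x))_+$. Then $D\le d_\theta$ and

$$e^{-L(w_*,d_\theta)}=e^{-d_\theta}(S^{-1}+1-w_*)\le2e^{D-d_\theta}.$$

Lemma 1(iii) and Proposition 1 give

$$\mathsf E(d_\theta-D)\le2n+\ln2\le3n.\tag{13}$$

Round each center to a nearest point of $\mathbb Z^n$, which moves it by at most $n/2$. Let $k_z$ be the number of centers rounded to $z$, and put

$$N=\{z:k_z>0\},\qquad M=1920\cdot65^n,\qquad\nu=\sum_z\lfloor k_z/M\rfloor.$$

Note that $k-\nu\ge|N|$.

*Step 1: comparison with $g(k-\nu)$.* Let $U$ be the tuple containing $\lfloor k_z/M\rfloor$ copies of each $z$. Since $\sum_{z\in\mathbb Z^n}e^{-\|x-z\|}\le(\coth\frac12)^n\le e^n$, we have $S\le Me^{n/2}(S_U+e^n)$. Therefore

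$$\max\{1,S\}\le Me^{3n/2}(1+S_U).$$

Let $\theta'$ consist of $U$ and an optimal tuple $\theta''$ of $k-\nu$ centers for the unsmoothed problem. Then $S_{\theta'}\ge e^{-d_{\theta''}}(1+S_U)$, and so

$$\ln(S_{\theta'}/S)\ge D-d_{\theta''}-\ln M-\tfrac32n.$$

By (5) and $\ln M\le12n$,

$$\mathsf E\,D\le g(k-\nu)+14n.\tag{14}$$

If $\nu=0$, the theorem follows from (13) and (14). From now on let $\nu\ge1$.

*Step 2: one center is cheap to move.* At least $M\nu$ centers are rounded to points with $k_z\ge M$. Each of them has $w_j\le e^n/M\le\frac12$ everywhere, and one of them has $\mathsf E\,w_j\le1/(M\nu)$. For this center,

$$-\mathsf E\ln(1-w_j)\le\lambda:=\frac2{M\nu}.$$

Moving it to $y$ multiplies $S(x)$ by at least $(1-w_j)(1+e^{-\|x-y\|}/S)$. The logarithm of the second factor is at least $(D(x)-\|x-y\|)_+$. Hence (5) gives

$$\mathsf E\big(D(X)-\|X-y\|\big)_+\le\lambda\qquad\text{for all }y.\tag{15}$$

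*Step 3: comparison of $g(k-\nu)$ with $g(k)$.* Let $\delta=\operatorname{dist}(\cdot,N)$, so that $\delta\le d_\theta+n/2$. Move every data point with $D<\delta/2$ to a nearest point of $N$. Its displacement is $\delta<2(\delta-D)\le2(d_\theta-D)+n$. By (13), the mean displacement is at most $7n$. The optimal costs $\tilde g$ of the new data therefore satisfy $|\tilde g-g|\le7n$.

We verify (11) for the new data. Let $\delta(y)>0$. A data point with $\|x-y\|\le4\delta(x)$ has $\delta(x)\ge\delta(y)/5>0$. It has therefore not been moved, and $D(x)\ge\delta(x)/2$. Group these points according to

$$s\le\delta(x)<2s,\qquad s=2^i\delta(y)/5,\quad i=0,1,\dots$$

Each group lies in a ball of radius $8s$. By the usual volume argument, this ball is covered by at most $65^n$ balls of radius $s/4$. A point of the group in such a ball, with center $y'$, has $D(x)-\|x-y'\|\ge s/4$. By (15), these points form a fraction at most $4\lambda/s$ of the data. Summing over the balls and over $i$ gives (11) with $\beta=40\cdot65^n\lambda$.

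Lemma 3 now yields $\tilde g(k-\nu)-\tilde g(k)\le24\beta\nu=1$, so $g(k-\nu)\le g(k)+14n+1$. Together with (13) and (14), this gives $\mathsf E\,d_\theta\le g(k)+32n$. □

## 4 Extremal examples

Any finitely supported distribution with rational probabilities can be realized by data with repeated points and $m\ge k$. All our examples have at most $k$ distinct points, so that $\min\Phi=0$.

Write $\mathbf 0$ for the $k$-tuple with all centers at the origin. For a random point $Y$ with finitely many values, let

$$G(y)=\mathsf E\exp\big(d(0,Y)-d(y,Y)\big).$$

The inequality $\ln z\le z-1$ gives

$$\mathsf E\ln\frac{S_\theta(Y)}{S_{\mathbf 0}(Y)}\le\frac1k\sum_{j=1}^k\big(G(c_j)-1\big).\tag{16}$$

Call $Y$ a *core* if its probabilities are rational and $G(y)<1$ for all $y\ne0$. If the data form a core, then (16) shows that $\mathbf 0$ is the unique global minimizer of $\Phi_1$. The next proposition adds light, distant points to a core. Each contributes almost $1/k$ to the loss, yet none attracts a center.

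**Proposition 2.** *Let $n=1$ and $d(x,y)=|x-y|^p$ with $p\in\{1,2\}$, and let $Y$ be a core with $q\le k$ values. Then the corresponding price of smoothing is at least*

$$\mathsf E|Y|^p+\frac{k-q}k.$$

*If $p=1$, $Y$ is symmetric and $\mathsf P\{Y=0\}>0$, this value is approached by data whose median is $0$ and for which $\mathbf 0$ is the unique global minimizer of $\Phi_1$.*

*Proof.* Fix a rational $\lambda\in(0,1/k)$, and let $R$ be a large integer. To the distribution of $Y$ add masses $\lambda b_l^{-p}$ at the points $b_l=R^l$, $l=1,\dots,k-q$. Call the resulting measure $\mu$. Its total mass tends to $1$ as $R\to\infty$, and we take data proportional to it.

The ratio $S_\theta(b_l)/S_{\mathbf 0}(b_l)$ is the mean of the numbers $\exp(b_l^p-|b_l-c_j|^p)$. Its logarithm is therefore at most $\sum_j(b_l^p-|b_l-c_j|^p)_+$. Together with (16), this shows that every global minimizer $\theta$ satisfies

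$$0\le\int\ln\frac{S_\theta}{S_{\mathbf 0}}\,d\mu\le\sum_{j=1}^kH(c_j),\tag{17}$$

where

$$H(y)=\frac{G(y)-1}k+\lambda T(y),\qquad T(y)=\sum_l\Big(1-\Big|1-\frac y{b_l}\Big|^p\Big)_+.$$

The $l$-th term of $T$ vanishes unless $0<y<2b_l$, and it is at most $\min\{1,2|y|/b_l\}$. Hence

$$T(y)\le\min\Big\{\frac{2|y|}{R-1},\ 1+\frac4{R-1}\Big\}.\tag{18}$$

The function $G$ is continuous and vanishes at infinity. So there is a $y_0>0$, independent of $R$, such that $H(y)\le-\frac12(\frac1k-\lambda)$ for $|y|\ge y_0$ and all large $R$. On $[-y_0,y_0]$, the function $H$ converges uniformly to $(G-1)/k$.

It follows that $\sup H\to0$, whereas for each $\gamma>0$ the supremum over $|y|\ge\gamma$ is eventually below a negative constant. By (17), all centers of all global minimizers tend to $0$ as $R\to\infty$. Therefore

$$\Phi(\theta)/m\to\mathsf E|Y|^p+(k-q)\lambda.$$

Letting $\lambda\to1/k$ proves the first assertion.

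Under the additional assumptions, $G$ is even and $G'(0+)=-\mathsf P\{Y=0\}<0$. Thus $1-G(y)\ge c|y|$ on $[-y_0,y_0]$ for some $c>0$. By (18), for large $R$ we have $H(0)=0$ and $H(y)<0$ for all $y\ne0$. Now (17) forces $\theta=\mathbf 0$. The median is $0$ as soon as the added mass is less than $\mathsf P\{Y=0\}$. □

**Example 1** (LAD on the line). *Let $r=\lfloor\sqrt k\rfloor$, and let $W$ have the Laplace density $\frac12e^{-|z|}$. Let $Y$ be obtained by rounding $W$ toward zero to the set $\{\pm\ln(r/i):i=1,\dots,r\}$.*

The variable $Y$ is symmetric and has $2r-1\le k$ values. The variable $|Y|$ takes each value $\ln(r/i)$, including $0$, with probability $1/r$.

For $y>0$, the function $z\mapsto|z|-|z-y|$ is nondecreasing, constant for $z\le0$, and strictly increasing on $[0,y]$. Hence

$$G(y)<\mathsf E\,e^{|W|-|W-y|}=\tfrac12\int_{\mathbb R}e^{-|z-y|}dz=1.$$

By symmetry, $Y$ is a core. The inequality $r!\le e\,r^{r+1/2}e^{-r}$ gives $\mathsf E|Y|\ge1-(1+\frac12\ln r)/r$. Also $(2r-1)/k\le2/r$. Proposition 2 therefore yields

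$$\kappa_1(k)\ge2-\frac{6+\ln r}{2r}.$$

**Remark 1.** Corollary 1 of [13] exhibits the stationary point with all centers at the median of the data, and the discussion there regards it as an unlikely global minimizer of $\Phi_\epsilon$. For the data built from Example 1 it is the only global minimizer. The error (3) at this minimizer is exactly $\epsilon m\ln k$, while the loss in $\Phi$ is less than $2\epsilon m$.

**Example 2** (LS on the line). *Let $Y=\pm\sigma$ with equal probabilities, where $0<\sigma^2<\frac12$.*

Here $G(y)=e^{-y^2}\cosh2\sigma y\le e^{-(1-2\sigma^2)y^2}$, so $Y$ is a core. Applying Proposition 2 and letting $\sigma^2\to\frac12$ gives $\kappa^{LS}(k)\ge\frac32-\frac2k$.

**Example 3** (LAD in $\mathbb R^n$). *Let $s=\min\{n,\lfloor\log_2k\rfloor\}$. Let the first $s$ coordinates of $Y$ be independent, each equal to $1$ with probability $\frac14$ and to $0$ otherwise. Let the remaining coordinates be $0$.*

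The function $G$ is a product over the coordinates. Each factor is either $e^{-|y|}$ or $\frac34e^{-|y|}+\frac14e^{1-|1-y|}$. The latter increases for $y\le0$, is convex on $[0,1]$, and decreases for $y\ge1$. It equals $1$ at $0$ and $\frac3{4e}+\frac e4<1$ at $1$. Thus $Y$ is a core with $2^s\le k$ values, and $\kappa_n(k)\ge\mathsf E\|Y\|=s/4$.

**Example 4** (LAD with $n\ge k\ge3$). *Let $Y$ be uniform on $he_1,\dots,he_k$, where the $e_i$ are standard basis vectors and $0<h<\ln(k-1)$.*

Projection onto the bounding box strictly increases $G$ at points outside it, so it suffices to consider the box. There $G(y)=\frac1k\sum_{i=1}^k\exp(2y_i-\sum_ly_l)$ is convex. At a vertex with $s\ge1$ nonzero coordinates, Bernoulli's inequality gives

$$G=e^{-sh}\Big(1+s\,\frac{e^{2h}-1}k\Big)\le\Big(\frac{e^{2h}+k-1}{ke^h}\Big)^s<1,$$

where the last step uses $(e^h-1)(e^h-k+1)<0$. Hence $Y$ is a core and $\kappa_n(k)\ge h$.

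Combining the examples with (3) and Theorems 1 and 2 gives the following result.

**Theorem 3.** *For all $k\ge2$ and $n\ge1$, with $r=\lfloor\sqrt k\rfloor$,*

$$2-\frac{6+\ln r}{2r}\le\kappa_1(k)\le2,\qquad\frac32-\frac2k\le\kappa^{LS}(k)\le\frac32-\frac1{2k},$$

$$\tfrac14\min\{n,\lfloor\log_2k\rfloor\}\le\kappa_n(k)\le\min\{32n,\ln k\}.$$

*If $n\ge k\ge3$, then $\ln(k-1)\le\kappa_n(k)\le\ln k$.*

## 5 Conclusions

We have measured the log-sum-exp approximation by the clustering cost of its global minimizers. The results show that:

(i) on the line, the factor $\ln k$ in the guarantee implied by [13, Theorem 1] can be replaced by $2$, and by no smaller constant valid for all $k$;

(ii) the corresponding constant for the LS functional on the line is $3/2$;

(iii) for $l_1$-clustering in a fixed dimension, the value of $\epsilon$ that ensures a given additive accuracy of global minimizers can be chosen independently of $k$;

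(iv) for $l_1$-clustering, a loss of order $\epsilon m\ln k$ is possible exactly when the dimension is at least of order $\ln k$.

These statements give no guarantee for other stationary points at which the weighted median iteration of [13] may stop. The one-dimensional examples use a number of points that is very large compared with $k$, and the constants in the $n$-dimensional bounds have not been optimized.
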